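# The Value of a Self-Fulfilling Forecast in Primal-Dual Budget Pacing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A budget pacing system can adapt to a forecast of how much of its budget each campaign will spend, but the forecast then changes the spending it predicts. Moor et al. prove a worst-case guarantee for forecasts that are reached, and search for a forecast that is met exactly. We ask how much value such a *self-fulfilling* forecast can guarantee.

We study divisible impressions with value-to-cost ratios in $[1,\theta]$. For every achievable competitive ratio $R$, we give a pacing rule that is $R$-competitive whenever its forecast is reached. The rule has exactly one self-fulfilling forecast on every instance, and repeated replay converges to it geometrically. At that forecast it earns an explicit fraction $C(R,\theta)>R$ of the optimum, up to an arbitrarily small loss. No deterministic online algorithm does better when $R$ is the optimal ratio or when $R\theta\ge2$. For AdWords, the best fraction that can accompany $R=1-1/e$ is $0.9127\ldots$ For fixed-price impressions with $R\theta\ge2$, the exact trade-off is $C+R\ln(R\theta/C)=1$.

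## 1 INTRODUCTION

Platforms that show sponsored content must spread each campaign's budget over impressions that arrive one at a time. The primal-dual method does this with a *pacing curve*: the more a campaign has spent, the more is deducted from its bids. A suitable curve is optimal in the worst case, but it holds back budget for opportunities that may never come.

Moor et al. [1] let the curve depend on a forecast of the campaign's final budget utilisation. Their worst-case guarantee covers *compatible* forecasts, which the realised utilisation reaches or exceeds. Since the forecast affects the utilisation, they run a fixed point iteration until the two agree, and they report substantial gains in experiments. They do not analyse what the fixed point guarantees, whether it is unique, or whether the iteration converges.

We ask: *among all algorithms that keep a given guarantee for compatible forecasts, how good can the self-fulfilling forecast be?* Being correct does not by itself make a forecast useful, since a timid algorithm can correctly predict that it will spend little.

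Our rule replaces the worst-case curve, up to the forecast, by a suitable *average* of that curve. The curve of [1] instead rises to meet the worst-case curve at the forecast. For divisible impressions with value-to-cost ratios in $[1,\theta]$, we obtain the following results.

- **A strict gain at every guarantee.** For every $R$ up to the optimal competitive ratio $R^*$, our rule is $R$-competitive on compatible forecasts. At the self-fulfilling forecast its guarantee is arbitrarily close to an explicit $C(R,\theta)>R$. Both bounds degrade linearly with the forecast error (Statement 1).
- **A convergent feedback loop.** Our rule has a unique self-fulfilling forecast. Replaying the impressions converges to it at a geometric rate that does not depend on the numbers of campaigns or impressions (Statement 2).
- **Matching impossibility results.** If $R=R^*$ or $R\theta\ge2$, no deterministic online algorithm exceeds $C(R,\theta)$, whether or not it uses pacing curves. This gives the constant $0.9127\ldots$ for AdWords at $R=1-1/e$. It also gives the exact trade-off for $R\theta\ge2$ in the fixed-price model of [1] (Statements 3 and 4).

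Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 evaluates the bounds, and Section 6 concludes. All proofs of numbered results are in the Appendix.

## 2 RELATED WORK

**Worst-Case Allocation.** The optimal ratio for AdWords with small bids is $1-1/e$ [2, 3]. Ma and Simchi-Levi [4] found the optimal ratio $R^*$ and the optimal curve for values in a known range. We start from their curve and from the primal-dual analysis of [2]. Like theirs, our adversary builds on the triangular instance of [5] and on rising values, as in one-way trading [6].

**Utilisation Forecasts.** Buchbinder, Jain and Naor [2] obtain the AdWords ratio $1-(1-g)e^{g-1}$ when every bidder spends at least a known fraction $g$ of its budget. The idea of holding the pacing coefficient constant up to the forecast is theirs. Their bound returns to $1-1/e$ once a single campaign spends almost nothing, whereas our $0.9127$ needs no minimum utilisation. The feedback loop and the term "compatible" come from [1].

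**Algorithms with Advice.** Several papers trade worst-case performance against performance under good advice, for allocation [7–10] and for one-way trading [11]. Lindermayr, Megow and Paul [10] obtain $1+R+\ln(1-R)$ for fractional AdWords, which gives no gain at $R=1-1/e$. These papers require the ratio $R$ for *all* advice. That is stronger than the requirement of [1] studied here, so the trade-offs are not directly comparable. Setting a penalty by dividing a safety target by the load appears in [8, 10], and our averaged coefficient has this form. We use it as a constant coefficient chosen by a fixed point, and prove it optimal in that role.

**Fixed Points.** Predictions that influence their own outcomes are studied as performative predictions [12]. Contraction arguments appear there and for pacing in second-price markets [13], under assumptions on the environment. Our contraction holds for every impression sequence.

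## 3 FORMAL MODEL & PRELIMINARIES

There are $M$ campaigns with budgets $B_j>0$, and $B=\sum_jB_j$. Impression $i=1,\dots,N$ has a set $E_i$ of eligible campaigns. For $j\in E_i$ it has a cost $c_{ij}>0$ and a value $v_{ij}$, with $1\le v_{ij}/c_{ij}\le\theta$ for a known $\theta$.

The *fixed-price* model has $c_{ij}=1$. It is the model of [1], with expected values divided by their minimum $\Pi$. The case $\theta=1$ is *AdWords*. Impressions are divisible throughout, which is the usual idealisation of large budgets. We write $y_+=\max\{y,0\}$.

### 3.1 Offline Benchmark and Forecasts

The offline optimum is
$$
\mathrm{OPT}=\max\Big\{\sum_{i,j}v_{ij}a_{ij}\;:\;a\ge0,\ \ \sum_{j\in E_i}a_{ij}\le1\ \ \forall i,\ \ \sum_ic_{ij}a_{ij}\le B_j\ \ \forall j\Big\}.
$$
An online algorithm receives the budgets and a forecast $\tilde g\in[0,1]^M$. It then allocates each impression on arrival, deterministically and irrevocably. Its value is $\mathrm{ALG}$, and the realised utilisation of campaign $j$ is $g_j=\sum_ic_{ij}a_{ij}/B_j$.

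**Definition 1.** A forecast is *compatible* on an instance if $\tilde g_j\le g_j$ for all $j$. It is *self-fulfilling* if $\tilde g=g$.

**Definition 2.** An algorithm has *guarantee $(R,C)$* if both of the following hold on every instance:

1. every compatible forecast gives $\mathrm{ALG}\ge R\cdot\mathrm{OPT}$;
2. some self-fulfilling forecast gives $\mathrm{ALG}\ge C\cdot\mathrm{OPT}$.

The word "some" strengthens our impossibility results. For our own rule the self-fulfilling forecast is unique.

### 3.2 Online Allocation with Pacing Curves

A *pacing curve* is a continuous, strictly increasing function $\lambda_j:[0,\infty)\to[0,\infty)$. Each impression is poured continuously into the campaigns with the highest positive paced bid $v_{ij}-c_{ij}\lambda_j(x_j)$, where $x_j$ is the current utilisation. Formally, its allocation maximises the strictly concave function
$$
\sum_{j\in E_i}\Big(v_{ij}a_j-B_j\int_{x_j}^{x_j+c_{ij}a_j/B_j}\lambda_j\Big)
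$$
over $a\ge0$ with $\sum_ja_j\le1$. Let $x_j^i$ be the utilisation after impression $i$. The maximiser is characterised by the existence of $u_i\ge0$ such that
$$
v_{ij}-c_{ij}\lambda_j(x^i_j)\le u_i\ \text{ with equality if }a_{ij}>0,\qquad u_i=0\ \text{ unless }\sum_ja_{ij}=1. \tag{1}
$$
If $\lambda_j(1)\ge\theta$, then (1) keeps campaign $j$ within its budget.

The following is a form of the standard primal-dual bound. Let $w_\gamma(y)=\max\{y,\,1-\gamma+\gamma y\}$.

**Lemma 1.** *Let $0<r\le\gamma\le1$ and $b(y)=\big(\min\{ry,\ r-\gamma+\gamma y\}\big)_+$. Then*
$$
\mathrm{ALG}-r\cdot\mathrm{OPT}\ \ge\ \sum_jB_j\Big[\int_0^{g_j}w_\gamma(\lambda_j(x))\,dx-b(\lambda_j(g_j))\Big].
$$

Without forecasts, the optimal competitive ratio is the root $R^*\le1-1/e$ of
$$-\ln(1-R)+R\ln\theta=1$$
[4]. The zero forecast is always compatible, so Definition 2 forces $R\le R^*$.

Fix $0<R\le R^*$. Write $w=w_R$ and $x_0=1-R\ln\theta$, so that $x_0\ge-\ln(1-R)$. Define
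$$
F(x)=\begin{cases}e^{x-x_0}-1+R,&x\le x_0,\\ R\,e^{(x-x_0)/R},&x\ge x_0,\end{cases}\qquad\qquad\Lambda=F/R.
$$
The function $F$ is increasing, strictly convex and continuously differentiable, and
$$F'=w(\Lambda),\qquad F(0)\le0,\qquad \Lambda(1)=\theta.$$
We call $\Lambda$ the *worst-case curve*. At $R=R^*$ we have $F(0)=0$, and $\Lambda$ is the curve of [4].

## 4 PACING WITH SELF-FULFILLING FORECASTS

### 4.1 Averaged Pacing

Suppose a campaign is sure to reach utilisation $g$. The part of its curve before $g$ then enters Lemma 1 only through an integral. A flat curve supplies that integral with the lowest closing coefficient. We therefore define
$$
p(g)=\min\{y\ge0:\ g\,w(y)\ge F(g)\}
$$
and
$$
C=C(R,\theta)=1-\max_{0\le g\le1}(1-g)\min\{1,p(g)\}. \tag{2}
$$
At $R=R^*$, the number $w(p(g))$ is the average of $w(\Lambda)$ over $[0,g]$. Lemma 2 in the Appendix shows that $p$ is continuous and that $C>R$.

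The ideal curve equals $p(g)$ up to the forecast $g$ and $\Lambda$ afterwards. It needs three repairs. A small slope breaks ties. A short ramp replaces the jump, at which poor forecasts could fulfil themselves. Finally, high forecasts get high coefficients, so that cheap impressions cannot exhaust a budget in heavy demand.

Fix $0<\delta\le\min\{R/6,\,(C-R)/4\}$. For $g\in[0,1]$ let $\hat g=\min\{1,(1+\delta)g\}$ and
$$
\mu(g)=\max\Big\{p(\hat g),\ \theta\,\frac{g-C+2\delta}{1-C+\delta}\Big\},\qquad
\chi_g(x)=\min\Big\{1,\frac{(x-g)_+}{\delta g}\Big\},
$$
with $\chi_0\equiv1$. *Averaged Pacing* gives a campaign with forecast $g$ the curve
$$
\lambda_g(x)=\max\{\mu(g)+\delta x,\ \chi_g(x)\Lambda(x)\}. \tag{3}
$$

**Statement 1.** *Averaged Pacing respects all budgets. On every instance and for every forecast,*
$$
\mathrm{ALG}\ \ge\ R\cdot\mathrm{OPT}-3\theta\sum_jB_j(\tilde g_j-g_j)_+, \tag{4}
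$$
$$
\mathrm{ALG}\ \ge\ (C-3\delta)\,\mathrm{OPT}-\frac{2\theta}{\delta}\sum_jB_j\,|\tilde g_j-g_j|. \tag{5}
$$

For compatible forecasts, (4) gives the ratio $R$ with no loss in $\delta$, even at $R=R^*$.

### 4.2 Resolving the Feedback Loop

Let $\tilde\lambda(g)=\lambda_g(g)=\mu(g)+\delta g$ be the closing coefficient that the forecast $g$ anticipates. This function is continuous and strictly increasing. Algorithm 1 replays the impressions and moves to the forecast that would have anticipated the observed closing coefficients.

> **Algorithm 1: Forecast by replay**
>
> 1. Set $\tilde g^0_j\leftarrow1$ for all $j$.
> 2. For $k=0,1,2,\dots$:
>    - Run Averaged Pacing with forecast $\tilde g^k$, and record the utilisations $g^k$.
>    - Set $\tilde g_j^{k+1}\leftarrow\tilde\lambda^{-1}\big(\lambda_{\tilde g_j^k}(g_j^k)\big)$ for all $j$.

**Statement 2.** *On every instance, Averaged Pacing has exactly one self-fulfilling forecast, and the forecasts of Algorithm 1 decrease to it. With $L=\theta\max\{2/R^2,\ 1/(1-C+\delta)\}$,*
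$$
\sum_jB_j\,|\tilde g_j^k-g_j^k|\ \le\ \frac{3\theta B}{\delta}\Big(\frac{L}{L+\delta}\Big)^k .
$$

Averaged Pacing therefore has guarantee $(R,\,C-3\delta)$. If $\mathrm{OPT}>0$, then by (5) replay $k$ earns at least $(C-4\delta)\,\mathrm{OPT}$ once
$$k\ge\Big(1+\frac L\delta\Big)\ln\frac{6\theta^2B}{\delta^3\,\mathrm{OPT}}.$$

### 4.3 Optimality

We first evaluate (2) in the two main cases.

**Statement 3.** *(a) If $\theta=1$ and $R=1-1/e$, then*
$$
C=1-\max_{0<g\le1}\frac{(1-g)(e^g-1-g)}{(e-1)\,g}=0.9127\ldots
$$
*(b) If $R\le R^*$ and $R\theta\ge2$, then $C$ is the unique root in $(R,1)$ of*
$$
C+R\ln(R\theta/C)=1 .
$$
*In this case the maximum in (2) is attained at $g=C$, where $p(g)=1$.*

**Statement 4.** *Let $R\le R^*$, and suppose that $R=R^*$ or $R\theta\ge2$. Then no deterministic online algorithm has guarantee $(R,C')$ with $C'>C(R,\theta)$. If $R\theta\ge2$, this holds even when only fixed-price instances are allowed.*

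The proof rests on one observation: a self-fulfilling forecast stays compatible when further impressions are appended. The allocation at the fixed point must therefore leave enough budget to survive every continuation.

Since $R^*\theta\ge2$ for all $\theta\ge7$, the fixed-price result includes the optimal ratio for those $\theta$.

## 5 EVALUATION OF THE BOUNDS

### 5.1 Comparison of Pacing Curves

**Fixed prices.** Let $A=\ln(1+2\theta)$. The analysis of [1] gives the ratio $1/(2A)$, and extends it to compatible forecasts when $A\le3.48$. In our units, their curve for forecast $g$ takes the value $(e^{Ag}-1)/2$ at $g$.

Use that curve in rule (1), with one campaign of budget 1 and one impression of value 1. A self-fulfilling forecast must satisfy $(e^{Ag}-1)/2\le1$, so it earns at most $(\ln3)/A$ of the optimum. Table 1 compares this cap with Statement 3(b).

| $\theta$ | Cap $(\ln3)/A$ | $R^*$ | $C$ at $R^*$ | $1/(2A)$ | $C$ at $1/(2A)$ |
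|---|---|---|---|---|---|
| 15 | 0.320 | 0.259 | **0.432** | 0.146 | **0.865** |
| 100 | 0.207 | 0.175 | **0.266** | 0.094 | **0.763** |
| 1000 | 0.145 | 0.125 | **0.178** | 0.066 | **0.701** |

*Table 1: The cap on the curve of [1] at a self-fulfilling forecast, and the optimal $C$ at two values of $R$.*

As $\theta\to\infty$ with $R=1/(2A)$, the cap tends to 0 while $C$ tends to $1/2$.

**AdWords.** Let $R=1-1/e$, and consider any family of curves that meets $\Lambda$ at the forecast. Offer one impression to a campaign with budget 1 and bid 1, and to a campaign with a very large budget and bid $1-\Lambda(s)$. By (1), a self-fulfilling forecast gives the first campaign at most $s+o(1)$. The ratio is then at most $1-(1-s)\Lambda(s)+o(1)$, which is below $0.81$ at $s=0.57$. Averaging raises the guarantee to $0.9127$.

### 5.2 Discussion

The restriction to compatible forecasts matters. Suppose the ratio $R$ were required for all forecasts. Identity (7) in the Appendix, applied to one campaign and an increasingly fine ramp of values, would then force $C\le1-R\ln\theta$. At $\theta=15$ and $R=R^*$ this is $0.299$, against $0.432$ in Table 1.

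Like any perfect prediction, the self-fulfilling forecast depends on the instance. A platform would compute it on logged or simulated traffic. Bounds (4) and (5) then apply to live traffic, in terms of the observed forecast error.

## 6 CONCLUSIONS

Averaging the worst-case curve up to the forecast preserves the guarantee for compatible forecasts, and gives the feedback loop a unique, computable fixed point. The guarantee at that fixed point is optimal, up to an arbitrarily small loss, when $R=R^*$ or $R\theta\ge2$. It is also optimal when $R\le1/(1+\theta)$, since then $p\equiv0$ and $C=1$.

We do not claim optimality for $1/(1+\theta)<R<\min\{R^*,2/\theta\}$. Nor do we claim it within the fixed-price model at $R=R^*$ when $R^*\theta<2$, because our hard instance may then need two different costs. These cases remain open.

## A APPENDIX

### A.1 Proofs of the Guarantees

**Proof of Lemma 1.** If $a_{ij}>0$, then (1) gives $v_{ij}\ge c_{ij}\max\{1,\lambda_j(x_j^i)\}$, and so
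$$
v_{ij}-\gamma u_i=(1-\gamma)v_{ij}+\gamma c_{ij}\lambda_j(x^i_j)\ge c_{ij}\,w_\gamma(\lambda_j(x_j^i)).
$$
Multiply by $a_{ij}$ and sum. Since $u_i\sum_ja_{ij}=u_i$ and $w_\gamma\circ\lambda_j$ is increasing,
$$
\mathrm{ALG}\ge\gamma\sum_iu_i+\sum_jB_j\int_0^{g_j}w_\gamma(\lambda_j).
$$

Now fix $j\in E_i$, and put $\rho=v_{ij}/c_{ij}\ge1$ and $y=\lambda_j(g_j)$. By (1), $u_i\ge c_{ij}(\rho-y)_+$.

- If $y\ge1$, then $b(y)=ry$, so $\gamma(\rho-y)_++b(y)\ge r\rho$.
- If $y<1$, then $b(y)\ge r-\gamma+\gamma y$, so $\gamma(\rho-y)+b(y)\ge r+\gamma(\rho-1)\ge r\rho$.

Thus $\gamma u_i+c_{ij}b(y)\ge rv_{ij}$. Weak duality gives $r\cdot\mathrm{OPT}\le\gamma\sum_iu_i+\sum_jB_j\,b(\lambda_j(g_j))$. Subtracting proves the lemma. □

**Lemma 2.** *The following hold on $[0,1]$.*

*(a) $F(s)/s$ is strictly increasing for $s>0$, and $p$ is nondecreasing and $\theta/R^2$-Lipschitz.*

*(b) $Rp(s)\le(1-R/2)\,s\,w(p(s))$.*

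*(c) $(1-s)\min\{1,p(s)\}<1-R$. Hence $C>R$.*

**Proof.** We have $p(0)=0$, and $p(s)=\big(w^{-1}(F(s)/s)\big)_+$ for $s>0$.

(a) First,
$$(F(s)/s)'=s^{-2}\Big(-F(0)+\int_0^stF''(t)\,dt\Big)>0.$$
Also $F'(0)\le1-R$ and $F''\le\theta/R$. Wherever $p(s)>0$, we therefore have
$$
(1-R)s<F(s)\le F(0)+(1-R)s+\frac{\theta s^2}{2R}.
$$
This shows that $p(s)\to0$ as $s\to0$. It also gives $-F(0)\le\theta s^2/(2R)$, so $(F(s)/s)'\le\theta/R$ at such $s$. Since $w^{-1}$ is increasing and $1/R$-Lipschitz, (a) follows.

(b) Assume $p=p(s)>0$, so that $s\,w(p)=F(s)$. If $s\le x_0$, then $w(p)\le F(x_0)/x_0=R/x_0<1$. Hence $p<1$ and $w(p)=1-R+Rp$. Using $F(s)\le(1-R)(e^s-1)$,
$$
\frac{Rp}{w(p)}=1-\frac{(1-R)s}{F(s)}\le1-\frac{s}{e^s-1}\le\frac s2 .
$$
If $s\ge x_0$, then $Rp/w(p)\le R\le(1-R/2)s$, because $x_0\ge-\ln(1-R)\ge R/(1-R/2)$.

(c) Suppose that $(1-s)q\ge1-R$ for $q=\min\{1,p(s)\}$. Then $0<s\le R<x_0$, so $q=p(s)<1$. Hence
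$$s\,w(q)=s(1-R+Rq)\le s(1-s+R)q\le Rq,$$
where the last step is $(R-s)(1-s)\ge0$. This contradicts (b). □

**Proof of Statement 1.** Fix one campaign, with forecast $g$ and realised utilisation $x$. Write $\mu=\mu(g)$ and $\lambda=\lambda_g$. Note that $0\le\mu\le2\theta$.

*Feasibility.* The first term of (3) is nonnegative and strictly increasing. The second is strictly increasing once it is positive. So $\lambda$ is a pacing curve, and it equals $\mu+\delta x$ on $[0,g]$. If $g\le1-\delta$, then $\chi_g(1)=1$. Otherwise $\mu\ge\theta$. In both cases $\lambda(1)\ge\theta$, so $x\le1$.

*Bound (4).* Apply Lemma 1 with $r=\gamma=R$. The campaign's bracket is $I(x)-R\lambda(x)$, where $I(x)=\int_0^xw(\lambda)$. For $x\ge g$, we show that $I(x)$ is at least $R$ times each term of (3).

For $x\le\hat g$ we have $I(x)\ge x\,w(p(x))\ge F(x)$. On $(\hat g,1]$ we have $\lambda\ge\Lambda$, so $I'\ge F'$. Thus $I\ge F$ on $[0,1]$. As $I\ge0$, this gives $I(x)\ge R\chi_g(x)\Lambda(x)$.

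For the other term, we claim that
$$
R\mu\le(1-2\delta)\,g\,w(\mu). \tag{6}
$$
If $\mu=p(\hat g)$, this follows from Lemma 2(b) and $(1-R/2)(1+\delta)\le1-2\delta$. Otherwise $g>C-2\delta$, so $(1-2\delta)g\ge C-4\delta\ge R$, and (6) follows from $w(\mu)\ge\mu$.

Moreover, $w(\mu)\ge1-R\ge R/2$ gives $R\delta x\le2\delta x\,w(\mu)$. Adding this to (6) yields $R(\mu+\delta x)\le x\,w(\mu)\le I(x)$ for $x\ge g$.

The bracket is therefore nonnegative for $x\ge g$. For $x<g$ it is at least $-3\theta(g-x)$, because $\lambda$ is increasing and $w(\lambda)\le3\theta$ on $[0,g]$. This proves (4).

*Bound (5).* Apply Lemma 1 with $\gamma=1$ and $r=C-3\delta$. The bracket is now $\int_0^x\lambda-b(\lambda(x))$. We have
$$
(1-g)\min\{1,\mu\}\le1-C+2\delta .
$$
If $\mu=p(\hat g)$, this follows from (2) and $\hat g\le g+\delta$. Otherwise it follows from $g>C-2\delta$. There are now two cases.

- If $\mu\le1$, then $g\mu\ge\mu-1+C-2\delta\ge\lambda(g)-1+r$.
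- If $\mu>1$, then $g\ge r+\delta$, so $g\mu\ge r(\mu+\delta)\ge r\lambda(g)$.

In both cases $\int_0^g\lambda\ge g\mu\ge b(\lambda(g))$, so the bracket is nonnegative at $x=g$. For $x<g$ it is at least $-3\theta(g-x)$, as before.

For $x>g$, note that $b$ is 1-Lipschitz. On $[0,1]$ we have $\Lambda'\le\theta/R$, and $\Lambda(x)\le\theta x$ by convexity. The factor $\chi_g$ varies only where $x\le(1+\delta)g$. So the slope of $\lambda$ is at most
$$\theta/R+(1+\delta)\theta/\delta\le2\theta/\delta,$$
and the bracket is at least $-(2\theta/\delta)(x-g)$. Since $3\theta\le2\theta/\delta$, this proves (5). □

### A.2 Proof of Convergence

**Proof of Statement 2.** For $m\in[0,\mu(1)]^M$, the *linear run* uses the curves $m_j+\delta x$ and ignores the budgets. Let $Y(m)$ be its vector of closing coefficients. By (1),
$$0\le Y_j(m)\le\max\{\theta,m_j\}\le\tilde\lambda(1).$$
We use the inner product $\langle y,z\rangle=\sum_jB_jy_jz_j$ and its norm.

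Consider one impression in two linear runs, and drop the index $i$. Let $y,y'$ be the coefficients before it, $z,z'$ those after it, and $a,a'$ the allocations. Ineligible campaigns do not change. For eligible ones, (1) gives
$$
\delta c_ja_j/B_j=z_j-y_j=\big((v_j-u)/c_j-y_j\big)_+ .
$$

*$Y$ is nonexpansive.* This is the usual argument for proximal maps [14]. By (1), $a$ maximises $\sum_ja_j(v_j-c_jz_j)$ over all allocations of the impression, and $a'$ does the same for $z'$. Adding the two resulting inequalities gives $\sum_jc_j(a_j-a'_j)(z_j-z_j')\le0$. Equivalently,
$$\langle(z-z')-(y-y'),\,z-z'\rangle\le0 .$$
Hence $\|z-z'\|\le\|y-y'\|$, and we compose over all impressions.

*$Y$ is monotone.* Suppose $y'\ge y$ but $z_\ell'<z_\ell$ for some $\ell$. Then $a_\ell>a'_\ell\ge0$, so
$$u=v_\ell-c_\ell z_\ell<v_\ell-c_\ell z'_\ell\le u'.$$
Thus $u'>0$ and $\sum_ja'_j=1$. The formula for $a_j$ gives $a\ge a'$, strictly at $\ell$. So $\sum_ja_j>1$, a contradiction.

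*A contraction.* By Lemma 2(a), $\mu$ is nondecreasing and $L$-Lipschitz, with $\mu(0)=0$. So $h=\mu\circ\tilde\lambda^{-1}$ is nondecreasing and $L/(L+\delta)$-Lipschitz on $[0,\tilde\lambda(1)]$. Apply $h$ coordinatewise. Then $T=Y\circ h$ is a monotone contraction of $[0,\tilde\lambda(1)]^M$ with the same factor, and it has a unique fixed point.

*Return to Averaged Pacing.* The run with forecast $\tilde g$ and the linear run with $m=\mu(\tilde g)$ use the same curves on the intervals $[0,\tilde g_j]$. Condition (1) involves only utilisations that are actually reached. So if either run ends with all utilisations at most $\tilde g$, the two runs coincide. Hence $\tilde g$ is self-fulfilling exactly when $\tilde\lambda(\tilde g)$ is fixed by $T$. This proves existence and uniqueness.

Finally, let $y^0=\tilde\lambda(1)\mathbf 1$ and $y^{k+1}=T(y^k)$. By monotonicity, $y^k$ decreases to the fixed point. Suppose inductively that $y^k=\tilde\lambda(\tilde g^k)$. The inequality $y^{k+1}\le y^k$ says that the linear run ends with utilisations at most $\tilde g^k$, so it is the run made by Algorithm 1. Therefore
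$$y^{k+1}=\tilde\lambda(\tilde g^{k+1})\qquad\text{and}\qquad\delta(\tilde g^k-g^k)=y^k-y^{k+1}.$$
The last vector has norm at most $3\theta\sqrt B\,(L/(L+\delta))^k$. The Cauchy–Schwarz inequality gives the stated bound. □

### A.3 Proof of the Closed Forms

**Proof of Statement 3.** (a) Here $F(g)=(e^g-1)/e$, so
$$p(g)=\frac{e^g-1-g}{(e-1)g}<1.$$
Substituting in (2) gives the formula. Numerically, the maximum is at $g\approx0.545$.

(b) The assumptions give $-\ln(1-R)+R\ln(2/R)\le1$. The left side is increasing and exceeds 1 at $R=1/3$. So $R<1/3$.

Since $F(x_0)<x_0$ and $F(1)>1$, there is a unique $s\in(x_0,1)$ with $F(s)=s$, that is, with $p(s)=1$. It satisfies $s+R\ln(R\theta/s)=1$, and the left side of this equation is strictly increasing on $(R,1)$. It remains to show that $s$ attains the maximum in (2).

Points $g\ge s$ contribute at most $1-s$. For $0<g\le s$ we have $p(g)=P(g)_+/(Rg)$, where $P(g)=F(g)-(1-R)g$. It suffices to show that $(1-g)P(g)/g$ is nondecreasing on $(0,s]$. Its derivative is $Q(g)/g^2$, where
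$$
Q=g(1-g)P'-P,\qquad Q'=g\big[(1-g)F''-2F'+2(1-R)\big].
$$
On $(0,x_0)$ the bracket equals $2(1-R)-(1+g)e^{g-x_0}$. On $(x_0,s)$ it has the sign of $(1-g)/R-2+2(1-R)/F'(g)$. Both expressions are decreasing. So $Q$ attains its minimum over $[0,s]$ at $0$, $x_0$ or $s$. We check these three points.

*At $0$.* We have $Q(0)=-F(0)\ge0$.

*At $x_0$.* We have $Q(x_0)=x_0-Rx_0^2-R$. This expression is increasing in $x_0\in[0,1]$, and $x_0\ge R+R^2/2$. Hence
$$Q(x_0)\ge R^2\big[\tfrac12-R(1+R/2)^2\big]>0.$$

*At $s$.* We have $Q(s)=(s/R)\,\phi(s)$, where $\phi(t)=(1-t)(t-R)-R^2t$ is concave. First, $1-s=R\ln(R\theta/s)\ge R\ln2>2R/3$. Second, $\zeta=s/R>1$ satisfies
$$\tfrac12(\zeta-1)^2\ge\zeta-1-\ln\zeta=x_0/R-1\ge R/2 .$$
Thus $R(1+\sqrt R)\le s\le1-2R/3$. At these two endpoints $\phi$ equals
$$R^{3/2}\big[1-R(1+\sqrt R)^2\big]\qquad\text{and}\qquad\tfrac R9\,(6-19R+6R^2).$$
Both are positive for $0<R\le1/3$, so $\phi(s)>0$. □

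### A.4 Proof of Optimality

The next lemma shows that, up to an additive constant, an algorithm needs a surplus of $F(z)$ per unit of budget to remain $R$-competitive from utilisation $z$.

**Lemma 3.** *Suppose that during a run of a deterministic online algorithm, $n\ge3$ campaigns of budget 1 have mean utilisation $z$. Then there is a finite continuation of unit-cost impressions, eligible only for these campaigns, such that*
$$
RV-G\ge nF(z)-3 .
$$
*Here $G$ is the algorithm's gain from the continuation, and $V$ is the optimum of the continuation with all $n$ budgets unspent.*

**Proof.** *The ramp.* Take $m$ of the campaigns, with mean utilisation $z'$. In stage $\ell=0,\dots,K$, offer them $m$ impressions of value $v_\ell=\theta^{\ell/K}$. Choose $K$ so that consecutive values differ by at most $1/m$. If $G_\ell$ is the total gain after stage $\ell$, the ramp consumes the budget
$$
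\frac{G_K}{\theta}+\sum_{\ell<K}G_\ell\Big(\frac1{v_\ell}-\frac1{v_{\ell+1}}\Big)\ \le\ m(1-z'). \tag{7}
$$
Let $d=\max_\ell(Rv_\ell-G_\ell/m)+1/m$. Then $G_\ell/m\ge(Rv-d)_+$ for all $v\le v_\ell+1/m$. So (7) gives
$$
1-z'\ \ge\ U(d):=\frac{(R\theta-d)_+}{\theta}+\int_1^\theta\frac{(Rv-d)_+}{v^2}\,dv .
$$
Direct integration gives
$$
U(d)=\begin{cases}R-d+1-x_0,&d\le R,\\ R\ln(R\theta/d),&R\le d\le R\theta.\end{cases}
$$
Inverting, $d\ge R+z'-x_0$ if $z'\le x_0$, and $d\ge F(z')$ if $z'\ge x_0$. The first expression is the tangent to $F$ at $x_0$, so $d\ge R+z'-x_0$ in both cases.

Stop the ramp at the stage that defines $d$. It then has $RV-G\ge md-1$. If $z\ge x_0$, taking $m=n$ proves the lemma.

*The case $z<x_0$.* Let $y=ne^{z-x_0}$ and $m=\lfloor y\rfloor\ge1$. Start with all $n$ campaigns active. For $k=n,\dots,m+1$, offer one impression of value 1 to the $k$ active campaigns, and then deactivate a least utilised one. If the algorithm allocates a fraction $a_k$ of this impression, the mean utilisation of the active campaigns rises by at least $a_k/k$. Finish with the ramp on the $m$ survivors.

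Offline, each early impression can go to the campaign deactivated after it. Hence
$$
\begin{aligned}
RV-G&\ge R(n-m)-\sum_ka_k+m\Big(R+z-x_0+\sum_k\frac{a_k}k\Big)-1\\
&\ge Rn-(n-m)+m\Big(z-x_0+\sum_{k=m+1}^n\frac1k\Big)-1\\
&\ge(R-1)n+m+m\ln\frac{y}{m+1}-1 .
\end{aligned}
$$
The second line uses $a_k\le1$ and $m/k\le1$. The third uses $\sum_{k=m+1}^n1/k\ge\ln\frac n{m+1}$. Finally, $m\ge y-1$ and $m\ln\frac y{m+1}\ge m\ln\frac m{m+1}\ge-1$. So
$$RV-G\ge(R-1)n+y-3=nF(z)-3.\qquad\square$$

**Proof of Statement 4.** We may assume $C<1$. Let $s\in(0,1)$ attain the maximum in (2), and put $q=\min\{1,p(s)\}>0$. Then
$$C=1-(1-s)q\qquad\text{and}\qquad w(q)\le F(s)/s.$$
If $R\theta\ge2$, Statement 3(b) lets us take $q=1$. So either $q=1$ or $R=R^*$.

*The instance.* There are $n\ge3$ *scarce* campaigns. If $q<1$, there are also $n^2+\lceil(1-q)n\rceil$ *ample* campaigns. All budgets are 1. There are $n$ impressions. Each has cost and value 1 for every scarce campaign, and cost and value $1-q$ for every ample campaign. Thus $\mathrm{OPT}=n$.

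Take an algorithm with guarantee $(R,C')$, and the self-fulfilling forecast promised by Definition 2. Let $nx$ and $nt$ be its spending on scarce and ample campaigns. Then $t\le(1-x)(1-q)$, so
$$
C'\le x+t\le1-(1-x)q. \tag{8}
$$
Keep this forecast and append further impressions. The algorithm treats the first $n$ impressions as before, and utilisations never decrease. The forecast is therefore compatible on every continuation. We use this to prove
$$
x\,w(q)\ge F(x)-7/n. \tag{9}
$$

*The case $q=1$.* Apply Lemma 3 to the scarce campaigns. The guarantee gives $nx+G\ge RV$, so $x\ge F(x)-3/n$. As $w(1)=1$, (9) follows. All costs in this case equal 1.

*The case $q<1$ and $R=R^*$.* Set aside the $\lceil(1-q)n\rceil$ least utilised ample campaigns. The other $n^2$ have mean utilisation at least $t/(n+1)$. Apply Lemma 3 to the scarce campaigns, and then to these $n^2$ campaigns.

Offline, the first $n$ impressions can go to the campaigns set aside, for a value of $(1-q)n$. This leaves all other budgets free for the two continuations. The guarantee therefore gives
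$$
n(x+t)\ge R(1-q)n+nF(x)+n^2F\Big(\frac t{n+1}\Big)-6 .
$$
At $R=R^*$ we have $F(0)=0$ and $F'(0)=1-R$. By convexity, $n^2F(t/(n+1))\ge(1-R)tn-1$. Hence
$$x+Rt\ge R(1-q)+F(x)-7/n.$$
Substituting $t\le(1-x)(1-q)$ gives (9).

*Conclusion.* Let $n\to\infty$ along a subsequence on which $x$ converges to some $\bar x$. By (9), $F(\bar x)\le\bar xF(s)/s$, so $\bar x\le s$ by Lemma 2(a). Then (8) gives $C'\le1-(1-s)q=C$. □
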